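# Nonparametric Poisson regression by model selection: oracle inequalities from a variance computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts $Y_1,\dots,Y_n$ are observed which, given stationary covariates $X_1,\dots,X_n$, are independent Poisson variables with means $\lambda(X_i)$. Kroll established oracle inequalities for a fully data-driven projection estimator of $\lambda$, for independent and for $\beta$-mixing covariates.

We give a short, self-contained proof of these inequalities, with the same estimators, the same penalties and the same remainder of order $1/n$. It uses neither Talagrand's inequality, nor point processes, nor coupling. We bound the variance of the squared estimation error, and apply a Chebyshev-type bound to one model in each dyadic range of dimensions.

The argument needs no approximation condition on the auxiliary histogram, and it admits mixing rates $\beta_h\lesssim h^{-\vartheta}$ with $\vartheta>3$ in place of $\vartheta\ge 9$. As a by-product, a different penalty yields adaptation without logarithmic loss.

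## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary process in a Polish space $\mathbb X$ with known marginal law $P$, and let $\lambda:\mathbb X\to[0,\infty)$ be bounded. Given $X_1,\dots,X_n$, the responses $Y_1,\dots,Y_n$ are independent and $Y_i$ has the Poisson law with mean $\lambda(X_i)$. From these data one computes projection estimators $\hat\lambda_m$ on nested spaces of dimensions $D_m\lesssim n$, and selects one of them by a penalized contrast.

The main result of Kroll [Kro17] states that, for an explicit random penalty, the selected estimator satisfies

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\lesssim \min_m\max\Big\{\|\lambda-\lambda_m\|^2,\ \frac{D_m\log(n+2)}{n}\Big\}+\frac1n, \tag{1}
$$

where $\lambda_m$ is the projection of $\lambda$ on the model $m$. This is Theorem 3.10 there for independent covariates and Theorem 4.4 for $\beta$-mixing ones.

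The proof in [Kro17], the only one we know of, splits the error into a design part and a Poisson part. These are controlled by Talagrand's inequality and by its analogue for Cox processes. Two Bernstein inequalities localize the random penalty. Dependence is handled by Viennet's covariance inequality, blocking and Berbee's coupling, and the exceptional events are then treated separately.

Work on neighbouring problems, in the tradition of [BBM99], rests on similar tools. The articles [AJ16] and [Ler11] combine coupling with concentration inequalities for mixing data. For independent pairs with unbounded responses, [HM20] uses an exponential inequality for $U$-statistics. The recent paper [CDM26] allows very general designs, but concerns conditionally Gaussian errors and the empirical norm.

Our starting point is that (1) needs much less than exponential concentration. The stochastic error $V_m=\|\hat\lambda_m-\lambda_m\|^2$ is a quadratic form, and expanding it gives

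$$
\mathbb EV_m\lesssim D_m/n,\qquad \operatorname{Var}V_m\lesssim D_m/n^2 .
$$

Its expected excess over a penalty of order $D_m\log n/n$ is therefore $O(1/(n\log n))$. This is too large to be summed over $n$ models. But $V_m$ increases with the model, so only $O(\log n)$ models have to be examined, and the total is $O(1/n)$. As for the random penalty, we use only an obvious lower bound and an upper bound on its mean. No exceptional event appears.

The individual devices are classical. Polynomial moments were used for model selection with independent errors in [Li87] and [Bar00]. That an ordered family does not require a full union bound is the theme of [Kne94], and our dyadic grouping is the usual peeling device. The treatment of an integrated squared error as a degenerate $U$-statistic is familiar from [Hal84]. Cutting a tuple of time indices at a largest gap is the method of [Yos76]; see also [DL99]. Our contribution is to show that these devices suffice for (1), up to dimensions of order $n$ and with no assumption on joint densities of the covariates.

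The paper is organised as follows. Section 2 fixes the setting and reduces the oracle inequality to the two moment bounds above. Section 3 treats independent covariates, first with a known and then with an unknown bound on $\lambda$. Section 4 treats mixing covariates and also presents a penalty without logarithm. Section 5 concludes. The proofs are collected in the appendix and use no result of [Kro17].

## 2. Methodology

### 2.1. Notation

The norm and scalar product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. In Euclidean space we write $|u|$ and $u\cdot v$. We set

$$
\Lambda=1\vee\|\lambda\|_\infty,\qquad \mu=\Lambda^2 .
$$

As in [Kro17], the symbol $\lesssim$ hides a constant that does not depend on $n$. All our constants are non-decreasing in $\mu$, so the bounds are uniform over sup-norm balls.

### 2.2. Projection estimators

Let $(S_m)_{m\in\mathcal M_n}$ be a finite family of subspaces of $L^2(P)$ with dimensions $D_m$. The following conditions are contained in Assumptions 2.1 and 3.4 of [Kro17]. They are in force throughout.

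**Assumption 2.1.** The spaces $S_m$ are nested, with largest member $S_n\neq\{0\}$. There are constants $\Phi>0$ and $c\ge1$ such that, for all $m\in\mathcal M_n$,

$$
D_m\le cn\qquad\text{and}\qquad \|f\|_\infty\le\Phi\sqrt{D_m}\,\|f\|\quad\text{for } f\in S_m .
$$

Let $\varphi_m:\mathbb X\to\mathbb R^{D_m}$ be the vector formed by an orthonormal basis of $S_m$. Taking $f=\varphi_m(x)\cdot\varphi_m$ and evaluating at $x$ gives $|\varphi_m(x)|^2\le\Phi^2D_m$. Integrating this shows that $\Phi\ge1$. The projection estimator is

$$
\hat\lambda_m=\Big(\frac1n\sum_{i=1}^nY_i\varphi_m(X_i)\Big)\cdot\varphi_m .
$$

We have $\langle\hat\lambda_m,f\rangle=n^{-1}\sum_iY_if(X_i)$ for $f\in S_m$. Hence $\hat\lambda_m$ is the orthogonal projection on $S_m$ of the estimator $\hat\lambda_n$ belonging to $S_n$. Let $\lambda_m$ be the projection of $\lambda$, and put $V_m=\|\hat\lambda_m-\lambda_m\|^2$. Then

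$$
\|\hat\lambda_m-\lambda\|^2=\|\lambda-\lambda_m\|^2+V_m,\qquad V_{m'}\le V_m\ \text{ if }S_{m'}\subseteq S_m. \tag{2}
$$

### 2.3. Dependency assumptions

For $h\ge1$, the $\beta$-mixing coefficient of the covariates is

$$
\beta_h=\frac12\sup\sum_{r,s}\big|\mathbb P(E_r\cap F_s)-\mathbb P(E_r)\mathbb P(F_s)\big| .
$$

Here $(E_r)$ and $(F_s)$ range over finite partitions measurable with respect to $\sigma(X_i,\,i\le0)$ and $\sigma(X_i,\,i\ge h)$. We put $\beta_0=1$. The sequence $(\beta_h)$ is non-increasing.

Since rectangles generate the product $\sigma$-field, $\beta_h$ is the total variation distance between the joint law of past and future and the product of their laws. We use it in this form. Let $I,J$ be finite sets of times with $\min J-\max I\ge h\ge1$. Write $\mathbb E^*$ for expectation when the two groups of variables keep their own laws but are made independent. Then

$$
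|\mathbb Ef(X_I,X_J)-\mathbb E^*f(X_I,X_J)|\le2\beta_h\|f\|_\infty \tag{3}
$$

for every bounded measurable $f$.

### 2.4. Adaptive estimation via model selection

The contrast is $\Upsilon_n(f)=\|f\|^2-2\langle\hat\lambda_n,f\rangle$, so that $\Upsilon_n(\hat\lambda_m)=-\|\hat\lambda_m\|^2$. Given a non-negative and possibly random penalty, we select any

$$
\hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\hat\lambda_m\|^2+\widehat{\operatorname{pen}}(m)\big\}.
$$

The first step is deterministic. Inequalities of this kind are standard; compare Lemma 2.1 of [AJ16], which is due to [CJ12].

**Lemma 2.2.** *For every $m\in\mathcal M_n$,*

$$
\|\hat\lambda_{\hat m}-\lambda\|^2\le2\|\hat\lambda_m-\lambda\|^2+2\,\widehat{\operatorname{pen}}(m)+R,
\qquad R=\max_{m'\in\mathcal M_n}\big(3V_{m'}-\widehat{\operatorname{pen}}(m')\big)_+ .
$$

The second step shows that two moments of $V_m$ are enough to control $R$.

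**Proposition 2.3.** *Suppose that*

$$
\mathbb EV_m\le A\,\frac{D_m}{n}\quad\text{and}\quad\operatorname{Var}V_m\le B\,\frac{D_m}{n^2}\qquad\text{for all }m\in\mathcal M_n. \tag{4}
$$

*Let $\widehat{\operatorname{pen}}(m)=\hat\kappa D_m/n$ with a random variable $\hat\kappa\ge\log(n+2)$. Then*

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le2\min_{m\in\mathcal M_n}\Big\{\|\lambda-\lambda_m\|^2+(A+\mathbb E\hat\kappa)\frac{D_m}{n}\Big\}+\frac{C_0}{n},
$$

*where $C_0$ depends only on $A$, $B$ and $c$.*

For each theorem of [Kro17] it thus remains to verify (4) and to bound $\mathbb E\hat\kappa$.

## 3. Independent observations

In this section $X_1,\dots,X_n$ are independent, and $C$ denotes a constant depending only on $\mu$, $\Phi$ and $c$. Here and below, $a=9\mu\Phi^2$.

### 3.1. Upper bounds

**Proposition 3.1.** *The bounds (4) hold with $A=2\mu$ and $B=(c+2)a^2$.*

### 3.2. Adaptive estimation

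#### 3.2.1. Known upper bound of the regression function

The following is Theorem 3.7 of [Kro17].

**Theorem 3.2.** *Let $\|\lambda\|_\infty\le\xi$, and select $\hat m$ with the deterministic penalty*

$$
\operatorname{pen}_\xi(m)=(1\vee\xi^2)\,\big(24+400\log(n+2)\big)\frac{\Phi^2D_m}{n}.
$$

*Then*

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le6\min_{m\in\mathcal M_n}\max\{\|\lambda-\lambda_m\|^2,\operatorname{pen}_\xi(m)\}+\frac Cn .
$$

#### 3.2.2. Unknown upper bound of the regression function

Following an idea of [Com01], Kroll replaces $\xi$ by the height of a histogram. Let $\Pi=\{\mathbb X_1,\dots,\mathbb X_M\}$ be a measurable partition of $\mathbb X$, which may depend on $n$. Put $p_j=P(\mathbb X_j)$ and suppose that $p_\Pi=\min_jp_j>0$. The projection estimator on the span $S_\Pi$ of the indicators of the cells is

$$
\hat\lambda_\Pi=\sum_{j=1}^MH_j\mathbf 1_{\mathbb X_j},\qquad H_j=\frac1{np_j}\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in\mathbb X_j\}} .
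$$

Let $\lambda_\Pi$ be the projection of $\lambda$ on $S_\Pi$, and put $\hat\mu=1\vee\|\hat\lambda_\Pi\|_\infty^2$.

**Theorem 3.3.** *Suppose that $p_\Pi\ge(\log n)/n$, and select $\hat m$ with*

$$
\widehat{\operatorname{pen}}(m)=\hat\mu\,\big(384+6400\log(n+2)\big)\frac{\Phi^2D_m}{n}.
$$

*Then, with $\operatorname{pen}(m)=\mu\,(24+400\log(n+2))\,\Phi^2D_m/n$,*

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le2180\min_{m\in\mathcal M_n}\max\{\|\lambda-\lambda_m\|^2,\operatorname{pen}(m)\}+\frac Cn .
$$

**Remark 3.4.** This contains Theorem 3.10 of [Kro17], whose condition (Π2) reads $p_\Pi\ge c_\Pi/M\ge320(\log n)/n$. Its further condition (Π1), namely $\|\lambda-\lambda_\Pi\|_\infty\le\|\lambda\|_\infty/4$, is not needed. The constant in the remainder is left unspecified in [Kro17]. Ours is exponential in $\mu$ because small sample sizes are treated crudely.

## 4. Dependent observations

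We now replace independence by the following condition.

**Assumption 4.1.** $\ b:=\sum_{h\ge0}(h+1)^2\beta_h<\infty$.

In this section $C$ denotes a constant depending only on $\mu$, $\Phi$, $c$ and $b$.

### 4.1. Upper bounds

**Proposition 4.2.** *Under Assumption 4.1, the bounds (4) hold with $A=4ab$ and $B=(288c+16)a^2b$.*

### 4.2. Adaptive estimation

**Theorem 4.3.** *Let Assumption 4.1 hold, and suppose that $p_\Pi\ge n^{-1/2}$ if $n\ge3$. Select $\hat m$ with*

$$
\widehat{\operatorname{pen}}(m)=(1+6400\,\hat\mu\,\Phi^2)\,\frac{D_m\log(n+2)}{n}.
$$

*Then, for every $n\in\mathbb N$,*

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le C\min_{m\in\mathcal M_n}\max\Big\{\|\lambda-\lambda_m\|^2,\frac{D_m\log(n+2)}{n}\Big\}+\frac Cn .
$$

**Remark 4.4.** This contains Theorem 4.4 of [Kro17]. That theorem assumes geometric mixing or $\beta_h\lesssim h^{-\vartheta}$ with $\vartheta\ge9$, whereas Assumption 4.1 holds for every $\vartheta>3$. It also assumes (Π1) and $p_\Pi\ge c_\Pi/M\ge320\,n^{-1/3}\log n$, which is more than we require of the partition.

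### 4.3. A penalty without logarithm

This subsection is not needed for the results above. Section 6 of [Kro17] asks whether adaptation is possible without the logarithmic loss. In related models this is known [AJ16, Ler11, HM20], and the variance computation gives it here as well. Put $w_i=\operatorname{sign}(2i-n-1)$ and

$$
W_m=\Big|\frac1n\sum_{i=1}^nw_iY_i\varphi_m(X_i)\Big|^2 .
$$

This statistic compares the two halves of the sample. It is in the spirit of the maximal discrepancy of [BBL02] and the block-resampling penalties of [Ler11].

**Theorem 4.5.** *Let Assumption 4.1 hold, and select $\hat m$ with $\widehat{\operatorname{pen}}(m)=12(W_m+D_m/n)$. Then*

$$
\mathbb E\|\hat\lambda_{\hat m}-\lambda\|^2\le C\min_{m\in\mathcal M_n}\Big\{\|\lambda-\lambda_m\|^2+\frac{D_m}{n}\Big\}+C\,\frac{\log(n+2)}{n}.
$$

**Example 4.6.** Let $P$ be uniform on $[0,1]$, and let $S_m$, $0\le m\le n$, consist of the trigonometric polynomials of degree at most $m$. Suppose that the Fourier coefficients of $\lambda$ satisfy $\sum_j\gamma_j^2\theta_j^2\le\rho$. For $\gamma_j=1\vee|j|^s$ with $s>1/2$, Theorem 4.5 gives the rate $n^{-2s/(2s+1)}$. For $\gamma_j=e^{s|j|}$ with $s>0$, it gives $(\log n)/n$. Both bounds are uniform over the ellipsoid, which is bounded in sup norm. These are the minimax rates found in Section 3 of [Kro17].

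## 5. Conclusion and outlook

For nested models, the oracle inequalities of [Kro17] follow from the mean and variance of $V_m$ and the mean of the penalty. The Poisson law plays a small part. Theorems 4.3 and 4.5 use only that the responses are conditionally independent, with a conditional law that depends on the corresponding covariate and has a bounded fourth moment. The same proofs therefore apply to overdispersed counts with these properties.

Nestedness is essential to the argument, and for rich non-nested collections we do not expect two moments to suffice. We also do not know whether Assumption 4.1 can be relaxed to $\sum_h\beta_h<\infty$, which is all that the bound on $\mathbb EV_m$ requires.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 2.2

By the definition of $\hat m$,

$$
\widehat{\operatorname{pen}}(\hat m)-\widehat{\operatorname{pen}}(m)\le\|\hat\lambda_{\hat m}\|^2-\|\hat\lambda_m\|^2. \tag{5}
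$$

If $S_{\hat m}\subseteq S_m$, the right-hand side equals $-\|\hat\lambda_{\hat m}-\hat\lambda_m\|^2$. Hence $\|\hat\lambda_{\hat m}-\hat\lambda_m\|^2\le\widehat{\operatorname{pen}}(m)$, and the claim follows from $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$.

Otherwise, let $Q$ be the projection on the orthogonal complement of $S_m$ in $S_{\hat m}$. The right-hand side of (5) is then $\|Q\hat\lambda_n\|^2\le2\|Q\lambda\|^2+2V_{\hat m}$. Together with (2) this gives

$$
\|\hat\lambda_{\hat m}-\lambda\|^2\le\|\lambda-\lambda_{\hat m}\|^2+2\|Q\lambda\|^2+\widehat{\operatorname{pen}}(m)+3V_{\hat m}-\widehat{\operatorname{pen}}(\hat m).
$$

The claim follows because $\|\lambda-\lambda_{\hat m}\|^2+\|Q\lambda\|^2=\|\lambda-\lambda_m\|^2\le\|\hat\lambda_m-\lambda\|^2$. ∎

### A.2. Proof of Proposition 2.3

By Lemma 2.2, (2) and (4), it suffices to show that $\mathbb ER\le C_0/n$. Put $L=\log(n+2)$. If $L<12A$, then $n<e^{12A}$, and (2) gives $\mathbb ER\le3Ac\le3Ac\,e^{12A}/n$.

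Now let $L\ge12A$. A model of dimension zero contributes nothing to $R$. Divide the other models into the classes $\{2^j\le D_m<2^{j+1}\}$, $j\ge0$. At most $\log_2(2cn)$ classes are non-empty. If $m$ is the largest model of a class, every $m'$ in that class has $V_{m'}\le V_m$ and $D_{m'}\ge D_m/2$. Therefore

$$
3V_{m'}-\widehat{\operatorname{pen}}(m')\le3V_m-\frac{LD_m}{2n}\le3(V_m-\mathbb EV_m)-\frac{LD_m}{4n}.
$$

We apply the elementary inequality

$$
(x-t)_+\le\frac{x^2}{4t}\qquad(x\in\mathbb R,\ t>0). \tag{6}
$$

It shows that the whole class contributes at most $9n\operatorname{Var}(V_m)/(LD_m)\le9B/(Ln)$ to $\mathbb ER$. Summing over the classes,

$$
\mathbb ER\le\frac{9B\log_2(2cn)}{n\log(n+2)}\le\frac{9B\log_2(8c)}{n}. \qquad ∎
$$

## Appendix B. Proofs of Section 3

We begin with two bounds that do not use independence. Fix a model, write $D=D_m$ and $\varphi=\varphi_m$, and put

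$$
U_i=Y_i\varphi(X_i)-\mathbb E[Y_i\varphi(X_i)],\qquad K_{ij}=U_i\cdot U_j,\qquad\text{so that}\qquad V_m=\frac1{n^2}\sum_{i,j=1}^nK_{ij}.
$$

A Poisson variable with mean at most $\Lambda$ has second moment at most $2\Lambda^2$ and fourth moment at most $15\Lambda^4\le(2\Lambda)^4$. Since $|U_i|\le\Phi\sqrt D\,(Y_i+\Lambda)$, Minkowski's inequality gives

$$
\mathbb E\big[\,|U_i|^4\mid X_i=x\big]\le(3\Lambda\Phi\sqrt D)^4=(aD)^2\qquad\text{for all }x. \tag{7}
$$

Orthonormality gives, for all $u\in\mathbb R^D$,

$$
\mathbb E(u\cdot U_i)^2\le\mathbb E\big[Y_i^2(u\cdot\varphi(X_i))^2\big]\le2\mu|u|^2\le a|u|^2. \tag{8}
$$

### B.1. Proof of Proposition 3.1

The $U_i$ are independent and centred, so $\mathbb EV_m=\mathbb E|U_1|^2/n\le2\mu D/n$ by (8). For the same reason, the variables $K_{ij}$ with $i\le j$ are pairwise uncorrelated. Conditioning on $U_1$ and using (8) gives $\mathbb EK_{12}^2\le a\,\mathbb E|U_1|^2\le a^2D$. With (7) and $D\le cn$ we obtain

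$$
n^4\operatorname{Var}V_m=n\operatorname{Var}K_{11}+2n(n-1)\,\mathbb EK_{12}^2\le na^2D^2+2n^2a^2D\le(c+2)a^2n^2D. \qquad ∎
$$

### B.2. Proof of Theorem 3.2

Apply Propositions 2.3 and 3.1, and note that $AD_m/n\le\operatorname{pen}_\xi(m)$. ∎

### B.3. Proof of Theorem 3.3

By (2) and (4), the risk of any selection rule is at most $\mu+Ac$. We may therefore assume that $n\ge3$, and then $M\le1/p_\Pi\le n$.

Let $s=1/(2\Lambda)$. Then $e^s-1\le1/\Lambda$, so $\mathbb E[e^{sY_i}\mid X_i]=\exp(\lambda(X_i)(e^s-1))\le e$. It follows that

$$
\mathbb Ee^{snp_jH_j}\le\big(1+(e-1)p_j\big)^n\le e^{2np_j}.
$$

Since $np_j\ge\log n$, Markov's inequality gives, for $t\ge0$,

$$
\mathbb P\Big(\max_jH_j>2\Lambda(3+t)\Big)\le\sum_{j=1}^Me^{-np_j(1+t)}\le n^{-t}\le e^{-t}.
$$

Hence $\mathbb E\hat\mu\le4\mu\int_0^\infty(3+t)^2e^{-t}\,dt=68\mu$.

Now $\widehat{\operatorname{pen}}(m)=16(\hat\mu/\mu)\operatorname{pen}(m)$ has the form $\hat\kappa D_m/n$, and $\hat\kappa\ge\log(n+2)$ because $\hat\mu,\Phi\ge1$. Moreover $(A+\mathbb E\hat\kappa)D_m/n\le(1+16\cdot68)\operatorname{pen}(m)$. Propositions 2.3 and 3.1 give the claim. ∎

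## Appendix C. Proofs of Section 4

### C.1. Proof of Proposition 4.2

We keep the notation of Appendix B.

*Decoupling.* Take $r\in\{2,4\}$ time indices $i_1,\dots,i_r$, repetitions allowed, which fall into an earlier and a later group at distance $g\ge1$. Let $F$ be a function of $U_{i_1},\dots,U_{i_r}$ with $|F|\le|U_{i_1}|\cdots|U_{i_r}|$. Let $\mathbb E^*$ make the two groups of pairs $(X_i,Y_i)$ independent.

Under both $\mathbb E$ and $\mathbb E^*$, the conditional law of the responses given the covariates is the same product of Poisson laws. Integrating out the responses thus turns $F$ into the same function of the covariates in both cases. By Hölder's inequality and (7), this function is bounded by $(aD)^{r/2}$. So (3) yields

$$
|\mathbb EF-\mathbb E^*F|\le2(aD)^{r/2}\beta_g. \tag{9}
$$

*The mean.* Let $q$ be a bilinear form with $|q(u,v)|\le|u||v|$. Then

$$
|\mathbb E\,q(U_i,U_j)|\le2aD\,\beta_{|i-j|}. \tag{10}
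$$

For $i\ne j$ this is (9), since $\mathbb E^*q(U_i,U_j)=0$. For $i=j$ it follows from (7). Taking $q(u,v)=u\cdot v$ gives $\sum_{i,j}|\mathbb EK_{ij}|\le4ab\,nD$, which proves the first bound in (4).

*The variance.* Fix $(i,j,k,l)$, and let $g$ be the largest gap between neighbours when these four numbers are sorted. We claim that

$$
|\operatorname{Cov}(K_{ij},K_{kl})|\le4a^2D^2\beta_g+2a^2D\big(\beta_{|i-k|\vee|j-l|}+\beta_{|i-l|\vee|j-k|}\big). \tag{11}
$$

For $g=0$ this follows from (7). For $g\ge1$, cut the four indices at a gap of length $g$. By (9), replacing $\mathbb E[K_{ij}K_{kl}]$ with $\mathbb E^*[K_{ij}K_{kl}]$ costs at most $2a^2D^2\beta_g$. If the two groups are $\{i,j\}$ and $\{k,l\}$, then $\mathbb E^*[K_{ij}K_{kl}]=\mathbb EK_{ij}\,\mathbb EK_{kl}$, and (11) holds.

In all other cases the cut separates $i$ from $j$ or $k$ from $l$. Then $|\mathbb EK_{ij}\,\mathbb EK_{kl}|\le2a^2D^2\beta_g$ by (10) and (7), and it remains to bound $\mathbb E^*[K_{ij}K_{kl}]$.

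- If one of the four indices is alone on its side, this expectation vanishes. Indeed, $K_{ij}K_{kl}$ is linear in the corresponding centred vector.
- Otherwise, after possibly exchanging $k$ and $l$, the groups are $\{i,k\}$ and $\{j,l\}$. Then
$$
\mathbb E^*[K_{ij}K_{kl}]=\mathbb E\,q(U_i,U_k),\qquad\text{where } q(u,v)=\mathbb E[(u\cdot U_j)(v\cdot U_l)] .
$$
By (8) and the Cauchy–Schwarz inequality, $|q(u,v)|\le a|u||v|$. This is the step that saves a factor $D$. Now (10) bounds the absolute value of the expectation by $2a^2D\beta_{|i-k|}$. Exchanging the two groups gives the bound $2a^2D\beta_{|j-l|}$ as well.

This proves (11).

At most $4!\cdot n\cdot3(g+1)^2$ quadruples have largest gap $g$: choose the order of the indices, the smallest index, the position of a largest gap, and the two other gaps. At most $n^2(2h+1)^2\le4n^2(h+1)^2$ quadruples have $|i-k|\vee|j-l|=h$, and likewise with $k$ and $l$ exchanged. Summing (11) therefore gives

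$$
n^4\operatorname{Var}V_m\le\sum_{i,j,k,l}|\operatorname{Cov}(K_{ij},K_{kl})|\le288\,a^2b\,nD^2+16\,a^2b\,n^2D .
$$

Since $D\le cn$, this is the second bound in (4). ∎

### C.2. Proof of Theorem 4.3

As in B.3, we may assume that $n\ge3$. Every $f\in S_\Pi$ satisfies $\|f\|_\infty^2\le\|f\|^2/p_\Pi$. Proposition 4.2 thus applies to the single model $S_\Pi$, with $\Phi^2D_m$ replaced by $1/p_\Pi$. It gives

$$
\mathbb E\|\hat\lambda_\Pi-\lambda_\Pi\|_\infty^2\le\frac1{p_\Pi}\,\mathbb E\|\hat\lambda_\Pi-\lambda_\Pi\|^2\le\frac{36\mu b}{np_\Pi^2}\le36\mu b .
$$

Since $\|\lambda_\Pi\|_\infty\le\Lambda$, we get $\mathbb E\hat\mu\le2\mu+72\mu b$. Hence $\hat\kappa=(1+6400\hat\mu\Phi^2)\log(n+2)$ satisfies $\hat\kappa\ge\log(n+2)$ and $A+\mathbb E\hat\kappa\le C\log(n+2)$. Propositions 2.3 and 4.2 give the claim. ∎

### C.3. Proof of Theorem 4.5

Like $V_m$, the statistic $W_m$ increases with the model. Since $\sum_iw_i=0$, we have $W_m=n^{-2}\sum_{i,j}w_iw_jK_{ij}$. The sums in C.1 were bounded in absolute value, so $W_m$ also satisfies (4), with the constants of Proposition 4.2.

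We have $w_iw_j=1$ unless $i\wedge j\le(n+1)/2\le i\vee j$. There are at most $2(h+1)$ such pairs with $|i-j|=h$, so (10) gives $|\mathbb EW_m-\mathbb EV_m|\le2AD_m/n^2$. Consequently

$$
\mathbb E(W_m-\mathbb EV_m)^2\le B'D_m/n^2,\qquad B'=B+4cA^2 .
$$

We now repeat A.2, grouping the non-zero models by the increasing quantity $r_m=\mathbb EV_m+D_m/n$. At most $\log_2(2(A+1)cn)$ of the classes $\{2^j\le nr_m<2^{j+1}\}$ are non-empty. Let $\ell$ and $m$ be the smallest and the largest model of a class, so that $r_\ell\ge r_m/2$. Put $Z=3(V_m-\mathbb EV_m)-12(W_\ell-\mathbb EV_\ell)$. Every $m'$ in the class satisfies

$$
3V_{m'}-\widehat{\operatorname{pen}}(m')\le Z+3r_m-12r_\ell\le Z-3D_m/n .
$$

Since $\mathbb EZ^2\le225B'D_m/n^2$, inequality (6) shows that the class contributes at most $19B'/n$ to $\mathbb ER$. Thus $\mathbb ER\le C\log(n+2)/n$. Finally $\mathbb E\,\widehat{\operatorname{pen}}(m)\le12(A+1)D_m/n$ for every model, and Lemma 2.2 completes the proof. ∎
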